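# Differentially Private Federated Learning When the Server Steers the Reconfigurable Intelligent Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (FL) can match the accuracy of a trusted curator under differential privacy (DP), because the server hears only a superposition of the updates. A reconfigurable intelligent surface (RIS) strengthens this superposition, but it is configured by the server against which privacy is sought. In this paper, we determine the cost of that control. We consider $K$ devices without shared keys, correct public channel knowledge, and a server that may steer the surface arbitrarily and whose receiver noise is not trusted. For any static channel and any surface hardware, with unrestricted power and bandwidth, the minimax aggregation error over all interactive protocols is $c$ times the trusted-curator error. The integer $c$ counts the disjoint groups of devices that the surface can separate. Our bounds match up to a universal factor for large local datasets and a moderate privacy parameter, and they become exact in the high-privacy, large-data limit. Under i.i.d. Rayleigh block fading, with $N$ continuous phase shifts, many devices and subexponentially many blocks, there is a sharp transition at $N=2K$. Below it, a causal linear scheme attains trusted-curator accuracy with constant overhead. Above it, every protocol suffers the $K$-fold error of local DP. With one-bit phase shifts, $N\gg K\ln N$ and a fixed number $J$ of blocks, the energy needed to beat local DP is exponential in $N/K$, with base-two exponent between $1$ and $2J/(2J-1)$.

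## I. Introduction

Federated learning (FL) trains a common model while the raw data stay on the edge devices [2]. Over-the-air computation (AirComp) shortens each round by letting the channel add the local updates [3]. Superposition also helps differential privacy (DP) [4], since one noise term at the receiver protects all devices at once [5], [6]. AirComp can therefore reach the accuracy of a trusted curator. If the server hears each of $K$ devices separately, as in local DP, the squared error is $K$ times larger [7]–[9].

Weak links limit this benefit. Yang, Zhou, Wu, and Shi [1] proposed to repair them with a reconfigurable intelligent surface (RIS). They optimized the transmit power, the artificial noise and the phase shifts across several communication blocks. They found that the RIS improves the privacy-accuracy trade-off whenever power is the bottleneck, and that the optimal artificial noise is zero. Their analysis concerns one analog scheme, so the best trade-off that an RIS permits was left unknown.

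The architecture of [1] gives the server two roles. It is the privacy adversary, and it sets the phase shifts. The devices do not observe the configuration in force while they transmit. A server can therefore announce a configuration that adds the updates and apply one that listens to a single device. This threat is outside the honest-but-curious model of [1], yet it needs no hardware beyond what [1] deploys.

Earlier work treats other capabilities of the server. The authors of [10] considered a common rescaling of the channel estimates. The authors of [11] studied a multi-antenna server on a given channel, and those of [12] a trusted server with an outside observer. Each of these works analyzes a particular analog scheme. In wired networks, a server can defeat secure aggregation by sending inconsistent models [13], and an adversary that controls unauthenticated links can split the parties into separate executions [14]. Artificial noise [15], including noise that is correlated across devices [16], [17], has been used against external eavesdroppers. To our knowledge, no fundamental limit is known for private aggregation when the adversary chooses the channel.

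Our contributions are as follows.

- For arbitrary static channels and hardware, we identify an integer $c\in\{1,\dots,K\}$ that multiplies the trusted-curator error, for aggregation and for strongly convex learning. The converse covers nonlinear and interactive protocols of any power and length (Theorem 1).
- For continuous phases in i.i.d. Rayleigh fading, we prove a transition from central to local accuracy at $N=2K$ reflecting elements (Theorem 2).
- Below this transition, we give a causal scheme whose noises are independent across devices. For $N/K<2-1/B$ it spends $B$ symbols per coordinate. For $B=1$ it places the masking noise in the quadrature component that [1] discards.
- For one-bit phases with $N\gg K\ln N$, we show that central accuracy is attainable, but only at an energy exponential in $N/K$. The two bounds on the exponent meet as the number of blocks grows (Theorem 3).

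Several ingredients are borrowed. The converse combines the splitting attack of [14] with the conditional independence used in [7], [8]. The scheme uses additive shares, as does [18]. Jiang and Yu [19] observed, by counting equations and by simulation, that phase-only nulling needs about two elements per complex constraint. We prove the robust form of this fact that we need, and claim no priority for the nulling threshold itself.

Section II presents the model. Section III treats arbitrary surfaces, Section IV treats Rayleigh fading, and Section V concludes. The proofs are in the appendices.

*Notations*: $[K]=\{1,\dots,K\}$, $\mathbb T$ is the complex unit circle, and $\circ$ is the entrywise product. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\mathbf 1$ is the all-one vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $C$ and $\kappa$ denote positive constants that do not depend on $K$ or $N$ and may change between occurrences.

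## II. System Model

### A. Federated Learning and Aggregation

Each of $K$ single-antenna devices holds $D$ records. The *learning task* is to minimize the average $F(\boldsymbol\theta)$ of the $KD$ sample losses over a closed convex set $\mathcal W\subseteq\mathbb R^d$.

Its basic step is the *aggregation task*. Here the records are vectors in $\mathbb R^d$ of norm at most $\gamma$, the sum of the records of device $k$ is $\mathbf s_k$, and the server must estimate $\mathbf s=\sum_k\mathbf s_k$. The *risk* of a protocol is the supremum of $\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2$ over all datasets.

### B. Channel Model

The server has one antenna and the RIS has $N$ elements. Put $n=N+1$. Row $k$ of $\mathbf H\in\mathbb C^{K\times n}$ lists the direct coefficient and the $N$ cascaded coefficients of device $k$. Under a configuration $\mathbf v\in\mathcal V$, one channel use gives
$$
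y=\mathbf h^T\mathbf x+w,\qquad \mathbf h=\mathbf H\mathbf v,\qquad w\sim\mathcal{CN}(0,N_0),\quad N_0>0. \tag{1}
$$
The receiver can undo a common phase rotation. We may thus take $\mathcal V=\mathbb T^n$ for the continuous phases of [1], and $\mathcal V=\{\pm1\}^n$ for one-bit phases.

We call $\mathcal H=\mathbf H\mathcal V$ the *steering set*. Section III allows any set $\mathcal H\subseteq\mathbb C^K$ on which no coordinate vanishes identically, so it also covers amplitude control and mutual coupling. As in [1], the channel state information (CSI) is correct and public.

A *protocol* has finitely many channel uses. Before each one, the server selects $\mathbf h\in\mathcal H$ and broadcasts a common message. Both may depend on its coins and past observations. The symbol of a device may be any function of its data, its private coins and the broadcasts. The private coins are independent, and the devices have no direct links to each other.

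### C. Differential Privacy Against a Steering Server

Accuracy is measured when the server follows the protocol. Privacy must hold when it does not.

**Definition 1.** A *steering server* is computationally unbounded, chooses all broadcasts and all gains $\mathbf h\in\mathcal H$ adaptively, and observes $\mathbf h^T\mathbf x$ without noise. A protocol is *$\omega$-private* if the view of every steering server satisfies $\omega$-Gaussian DP ($\omega$-GDP) [21]. That is, two datasets that differ in one record are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\omega,1)$.

The $(\epsilon,\delta)$ condition in [1, Theorem 2] corresponds to $\omega^2=2\mathcal R_{dp}(\epsilon,\delta)$. Definition 1 gives no credit for receiver noise, since that noise arises in the adversary's hardware. Theorem 2 also treats trusted noise.

*Remark 1* (Effect on the design of [1]): In that design, device $k$ inverts its announced gain $h_k$ and adds no noise. By co-phasing the surface for device $k$, the server obtains the gain $G_k=\sum_i|H_{ki}|$. This multiplies the contribution of the block to $\omega^2$ by $G_k^2/|h_k|^2$, even with the receiver noise present. By the Cauchy–Schwarz inequality, for every announced configuration,
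$$
\frac1K\sum_k\frac{G_k^2}{|h_k|^2}\ge\frac{(\sum_kG_k)^2}{Kn\|\mathbf H\|^2}.
$$
In i.i.d. Rayleigh fading the right side is of order $\min\{N,K\}$ with high probability.

### D. Assumptions and Benchmarks

**Assumption 1** (Learning task only). On $\mathcal W$, the function $F$ is $\mu$-strongly convex and every sample gradient has norm at most $\gamma$.

A trusted curator can release $\mathbf s$ with Gaussian noise of standard deviation $\sigma_0=2\gamma/\omega$ per coordinate. Its risk is
$$
R_{\rm G}=d\sigma_0^2=4d\gamma^2/\omega^2 .
$$
For a finitely supported prior $\pi$ on the dataset of one device, let $R_\pi$ be the infimum of the Bayes risk of estimating its sum by an $\omega$-GDP mechanism. Put $R_{\rm cen}=\sup_\pi R_\pi$. The minimax risk of a trusted curator lies between $R_{\rm cen}$ and $R_{\rm G}$. These two quantities are close, by standard arguments (cf. [22], [23]).

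**Lemma 1.** If $1\le\sqrt{d/2}/\omega\le D$, then $R_{\rm cen}\ge R_{\rm G}/64$. If $D\ge d$, then
$$
R_{\rm cen}\ge\frac{\omega^2R_{\rm G}}{\big(\sqrt{e^{\omega^2}-1}+2/\lfloor D/d\rfloor\big)^2}.
$$
In particular, $R_{\rm cen}/R_{\rm G}\to1$ when $\omega\to0$ and $\omega D/d\to\infty$.

*Proof:* See Appendix A. ∎

## III. Performance Limits for Arbitrary Surfaces

In this section the steering set is static, and power and bandwidth are unrestricted. We first state the optimal trade-off and then describe the mechanism that attains it.

### A. The Privacy-Accuracy Trade-Off

The server can rescale its observation, so the relevant object is the closed cone
$$
\mathcal C=\overline{\{z\mathbf h: z\in\mathbb C,\ \mathbf h\in\mathcal H\}} .
$$

**Definition 2.** A set $A\subseteq[K]$ is *separable* if $\mathbf 1_A\circ\mathbf h\in\mathcal C$ for all $\mathbf h\in\mathcal H$. The *separation number* $c(\mathcal H)$ is the largest number of pairwise disjoint nonempty separable sets.

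Thus $A$ is separable if the server can reproduce any gain pattern on $A$ while muting all other devices. The set $[K]$ is always separable, so $1\le c(\mathcal H)\le K$.

**Theorem 1.** Let $R^*(\mathcal H)$ be the infimum of the risk over all $\omega$-private protocols. Then
$$
c(\mathcal H)\,R_{\rm cen}\le R^*(\mathcal H)\le c(\mathcal H)\,R_{\rm G}. \tag{2}
$$
The upper bound is approached by linear protocols that use no broadcasts.

*Proof:* See Appendix C. ∎

By Theorem 1, beamforming gain and partial suppression of other devices cost no accuracy once enough power and bandwidth are available. Only separation matters. A single device that can be isolated does not by itself force $c>1$, because that device can supply the noise for everyone.

**Corollary 1.** Let $K\ge2$. For Lebesgue-almost every $\mathbf H$, the following hold.

(a) With continuous phases and $N\le2K-3$, $c=1$.

(b) With a finite phase alphabet, $c=1$ for every $N$.

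(c) With amplitude and phase control ($|v_i|\le1$) and no direct link, $c=1$ if $N<K$, and $c=K$ if $N\ge K$.

*Proof:* See Appendix C. ∎

Intermediate values occur, for example, when separate amplitude-controlled panels serve disjoint clusters.

### B. Privacy-Preserving Mechanism

Each coordinate $s_k$ of $\mathbf s_k$ is sent in a *frame* of $B$ channel uses with prescribed gains $\mathbf g_1,\dots,\mathbf g_B$. Let $\mathbf g^{(k)}\in\mathbb C^B\setminus\{\mathbf 0\}$ collect the gains of device $k$. Fix a set $S\subseteq[K]$ of *anchors*. Over the frame, device $k$ transmits
$$
\sqrt\eta\left[(s_k+n_k)\frac{\overline{\mathbf g^{(k)}}}{\|\mathbf g^{(k)}\|^2}+\mathbf m_k\right]. \tag{3}
$$
Here $n_k\sim\mathcal N(0,\sigma^2)$ for $k\in S$, and $n_k=0$ otherwise. The *mask* $\mathbf m_k$ is a centered Gaussian vector on the real hyperplane $\{\mathbf m\in\mathbb C^B:\mathrm{Re}(\mathbf m^T\mathbf g^{(k)})=0\}$, with variance $\tau^2$ in each direction. All noises are independent across devices and frames.

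Under the prescribed gains, each mask cancels separately:
$$
\hat s=\eta^{-1/2}\,\mathrm{Re}\sum_{b}y_b\ \sim\ \mathcal N\Big(\sum_ks_k,\ |S|\sigma^2+\frac{BN_0}{2\eta}\Big). \tag{4}
$$

Now consider a steering server. Every real-linear statistic of its observations in the frame has the form $\eta^{-1/2}\mathrm{Re}\sum_b\mathbf u_b^T\mathbf x_b$, where $\mathbf u_b$ is a complex multiple of the gain vector applied in use $b$. Define
$$
\lambda_k=\frac{\mathrm{Re}\sum_bu_{k,b}\,\overline{g_{k,b}}}{\|\mathbf g^{(k)}\|^2},\qquad Q=\sum_b\|\mathbf u_b-\boldsymbol\lambda\circ\mathbf g_b\|^2 .
$$
By (3), this statistic has mean $\sum_k\lambda_ks_k$ and variance $\sigma^2\sum_{k\in S}\lambda_k^2+\tau^2Q$. A server that shifts weight away from the anchors must therefore be made to pick up the masks.

**Lemma 2.** Let $\nu>0$. Suppose that, in every frame, all tuples $(\mathbf u_b)$ available to the server satisfy
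$$
\|\boldsymbol\lambda\|_\infty^2\le(1+\nu)\Big(\sum_{k\in S}\lambda_k^2+\frac{\tau^2}{\sigma^2}Q\Big). \tag{5}
$$
If $\sigma^2=(1+\nu)T\sigma_0^2$, then $T$ adaptive rounds of aggregation of gradients clipped to norm $\gamma$ are $\omega$-private.

*Proof:* See Appendix B. ∎

We always use this $\sigma^2$ together with $\eta=BN_0/(2\nu T\sigma_0^2)$. The variance in (4) is then at most $(1+2\nu)|S|T\sigma_0^2$.

### C. Learning Accuracy

**Corollary 2.** Let $c=c(\mathcal H)$. Under Assumption 1, for every $T$ and $\nu>0$, some $\omega$-private protocol with $T$ rounds achieves
$$
\mathbb EF(\hat{\boldsymbol\theta})-F^*\le\frac{2\gamma^2}{\mu T}+\frac{2(1+2\nu)\,c\,R_{\rm G}}{\mu K^2D^2}.
$$
There is a quadratic problem satisfying Assumption 1 on which every $\omega$-private protocol has worst-case expected gap at least $cR_{\rm cen}/(8\mu K^2D^2)$.

*Proof:* See Appendix C. ∎

In the first regime of Lemma 1, the minimax optimality gap is therefore of order $c\,d\gamma^2/(\mu\omega^2K^2D^2)$.

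## IV. Thresholds under Rayleigh Fading

We now account for power and bandwidth. There are $J$ blocks of $L$ channel uses each. The matrices $\mathbf H_1,\dots,\mathbf H_J$ are independent and have i.i.d. $\mathcal{CN}(0,1)$ entries. This corresponds to Rayleigh device links and a line-of-sight link from the RIS to the server. Privacy and risk are evaluated for the realized channels, and the probabilities below refer to the fading.

### A. Continuous Phase Shifts

We combine (3) with the uniform forcing of [1]. In block $b$, a nominal configuration $\mathbf v_b$ is determined from $\mathbf H_b$, and $\mathbf h_b=\mathbf H_b\mathbf v_b$. A frame takes one channel use from each of $B$ blocks. Device $k$ forms (3) with $\mathbf g_b=\mathbf 1$ and divides its $b$-th symbol by $h_{k,b}$. Device 1 is the only anchor.

We call this scheme *masked uniform forcing*. It needs only the CSI of the current block. For $B=1$ it reads
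$$
x_k=\sqrt\eta\,(s_k+n_k+\mathrm i\,m_k)/h_k,\qquad m_k\sim\mathcal N(0,\tau^2).
$$

Call a block *$\alpha$-usable* if some $\mathbf v_b\in\{\pm1\}^n$ gives $\min_k|h_{k,b}|^2\ge\alpha n$. The scheme uses any such $\mathbf v_b$ and stays silent in the other blocks. The server may still apply any continuous configuration and change it at every symbol.

**Theorem 2.** Let $\mathcal V=\mathbb T^n$ and $N=\lfloor\beta K\rfloor$, where $\beta>0$ is fixed and $K$ is sufficiently large.

(a) *Central regime.* Fix an integer $B$ with $\beta<2-1/B$, and fix $\nu\in(0,1)$. There are constants $\alpha,\kappa,C$ and a ratio $\tau/\sigma$, depending only on $(\beta,B,\nu)$, with the following properties. Each block is $\alpha$-usable with probability at least $1-\nu$. With probability at least $1-J^Be^{-\kappa K}$, masked uniform forcing on any $BT\lceil d/L\rceil$ usable blocks is $\omega$-private over $T$ rounds. Its estimates are unbiased, with variance $(1+2\nu)T\sigma_0^2$ per coordinate. Its expected energy per device and block is at most
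$$
C\,\frac{N_0}{N}\Big(\frac{D^2\omega^2}{T}+L\Big). \tag{6}
$$

(b) *Local regime.* Let $\beta>2$. There is $\kappa=\kappa(\beta)>0$ such that the following hold with probability at least $1-Je^{-\kappa K}$.

- Every $\omega$-private protocol has risk at least $KR_{\rm cen}$, whatever its power and the block length.
- The same bound holds if privacy is required only against steering servers whose observations contain Gaussian noise of power $\kappa N_0$.
- If the full noise power $N_0$ is trusted, every private protocol whose prescribed gains satisfy $|h_k|^2\le AN$ has risk at least $\min\{K,\lfloor\kappa K/A\rfloor\}R_{\rm cen}$.

*Proof:* See Appendix D. ∎

Every $\beta<2$ is covered by some finite $B$. Suppose that $\ln J=o(K)$ and enough usable blocks are available. The optimal risk then jumps from the central level to the local level as $N/K$ crosses $2$. Adding reflecting elements can thus worsen the best privacy-accuracy trade-off by a factor of $K$.

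The overhead in (a) is small. Since $\min_k|h_k|^2\le n\|\mathbf H\|^2/K=O(N)$, the first term of (6) is of the order that unmasked uniform forcing needs for the same accuracy on worst-case data. The second term corresponds to a constant received signal-to-noise ratio per device.

### B. One-Bit Phase Shifts

By Corollary 1(b), finite phase resolution restores central accuracy in principle. We now determine its cost. A protocol has *energy* $\mathcal E$ if each device spends expected total energy at most $\mathcal E$, for every dataset and every sequence of broadcasts.

**Theorem 3.** Let $\mathcal V=\{\pm1\}^n$ and $L\ge d$. Fix $J,d,D,\gamma,\omega,N_0$ and $\nu\in(0,1)$. Let $K\to\infty$ and $N/(K\ln N)\to\infty$. With probability tending to one, the following hold.

(a) Masked uniform forcing with $B=J$ and $\mathbf v_b=\mathbf 1$ is $\omega$-private for a suitable $\tau$. Its risk is $(1+2\nu)R_{\rm G}$ and its energy is at most
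$$
2^{\left(\frac{2J}{2J-1}+\nu\right)N/K}.
$$

(b) Every $\omega$-private protocol with energy at most $2^{(1-\nu)N/K}$ has risk at least $K\,(R_{\rm cen}-o(1))$.

*Proof:* See Appendix E. ∎

For large $J$, each additional one-bit element per device thus costs about 3 dB of transmit energy.

### C. Discussion on the Scope

The achievability results need correct CSI and honest devices, so they do not address forged pilots or collusion. The converses assume no shared keys and no computational limits on the server. For $\beta>2$, we do not settle the case in which the full noise power is trusted and the protocol prescribes strongly focused beams. The critical ratio $\beta=2$ is also left open.

## V. Conclusions

We characterized private over-the-air aggregation when the server controls the RIS. On a static channel with unrestricted resources, the trusted-curator error is multiplied by the separation number of the steering set. In i.i.d. Rayleigh fading, independent masks neutralize this control at constant overhead if there are fewer than two continuous phase shifters per device. With more than two, no keyless protocol does so. For large surfaces, one-bit phases replace this impossibility with an exponential energy cost. Such surfaces therefore call for trusted configuration or for shared keys.

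## Appendix A: Proof of Lemma 1

Let $D_0=\lfloor\sqrt{d/2}/\omega\rfloor$. Take $D_0$ records equal to $\gamma\boldsymbol\xi/\sqrt d$, with $\boldsymbol\xi$ uniform on $\{\pm1\}^d$, and set the other records to zero. By group privacy [21], the output $Y$ has Kullback–Leibler (KL) divergence at most $D_0^2\omega^2/2$ from its law on the zero dataset. Hence $I(\boldsymbol\xi;Y)\le d/4$. Pinsker's inequality and the independence of the signs give
$$
\sum_i\mathbb E\big(\mathbb E[\xi_i|Y]\big)^2\le2I(\boldsymbol\xi;Y)\le d/2 .
$$
The Bayes risk is thus at least $D_0^2\gamma^2/2\ge d\gamma^2/(16\omega^2)=R_{\rm G}/64$.

For the second bound, let $m=\lfloor D/d\rfloor$ and $\chi=\sqrt{e^{\omega^2}-1}$. For each coordinate $i$, take $m$ records equal to $\pm\gamma\mathbf e_i$, of which the first $t_i$ are positive. The $t_i$ are i.i.d. with a law chosen below, and any remaining records are zero.

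Let $r_t$ be the mean squared error of an estimator $\hat t$ of $t_i$, given $t_i=t$. The $\chi^2$ divergence between the output laws for $t+1$ and $t$ is at most $\chi^2$. Hence $|\mathbb E_{t+1}\hat t-\mathbb E_t\hat t|\le\chi\sqrt{r_t}$. Summing over $t$ and bounding the two end biases gives
$$
m\le\chi\sum_{t<m}\sqrt{r_t}+\sqrt{r_0}+\sqrt{r_m}.
$$
The weights on the right add up to $\chi m+2$. Take the normalized weights as the law of $t_i$. Jensen's inequality gives $\mathbb Er_{t_i}\ge(\chi+2/m)^{-2}$. The $i$-th coordinate of the sum is $\gamma(2t_i-m)$, and the claim follows. ∎

## Appendix B: Proof of Lemma 2

Fix a steering server and its coins. Fix two datasets that differ in one record of device $k$. Condition on the history at the start of a round. The array $\mathbf X$ of symbols in this round is Gaussian, with the same covariance under both datasets. Its two means differ by a vector $\mathbf a$, which comes from a shift $\boldsymbol\Delta$ of $\mathbf s_k$ with $\|\boldsymbol\Delta\|\le2\gamma$.

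Regard each complex observation as two real ones. The $i$-th observation is $\ell_i(\mathbf X)$, where the linear functional $\ell_i$ is determined by the earlier observations. The conditional law of $\mathbf X$ given those observations is therefore the same as if $\ell_1,\dots,\ell_{i-1}$ had been fixed in advance.

Let $\tilde\ell_i$ be the Gram–Schmidt residual of $\ell_i$ with respect to the covariance of $\mathbf X$. The next observation is conditionally Gaussian with variance $\mathrm{Var}\,\tilde\ell_i$, and its two conditional means differ by $\tilde\ell_i(\mathbf a)$. Put $r_i=\tilde\ell_i(\mathbf a)/\sqrt{\mathrm{Var}\,\tilde\ell_i}$, with $0/0=0$. Along every path,
$$
\sum_ir_i^2=\sup_{\ell\in\mathrm{span}\{\ell_i\}}\frac{\ell(\mathbf a)^2}{\mathrm{Var}\,\ell}, \tag{7}
$$
where the variances are those of fixed functionals.

Each $\ell$ in this span is a sum of functionals $\ell^{(j)}$ on the $d$ independent frames, each of the form in Section III-B. By (5),
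$$
\ell^{(j)}(\mathbf a)^2\le(1+\nu)\,\Delta_j^2\,\mathrm{Var}\,\ell^{(j)}/\sigma^2 .
$$
By the Cauchy–Schwarz inequality, (7) is at most $(1+\nu)4\gamma^2/\sigma^2=\omega^2/T$. The same bound shows that zero variance implies zero shift.

Over all rounds, $\sum_ir_i^2\le\omega^2$ on every path. We finish by fully adaptive composition [24]. Append one unit-variance Gaussian observation whose shift makes this sum exactly $\omega^2$. Under the first dataset, the log-likelihood ratio is $\sum_ir_iW_i+\omega^2/2$, where the $W_i$ are conditionally standard normal. For real $t$, the partial products of $\exp(\mathrm i\,tr_iW_i+t^2r_i^2/2)$ form a bounded martingale. The log-likelihood ratio thus has law $\mathcal N(\omega^2/2,\omega^2)$. The augmented view is therefore $\omega$-GDP, and so is the actual view. ∎

## Appendix C: Proofs of Theorem 1 and Its Corollaries

### A. Achievability

Let $\mathcal M=\{\boldsymbol\lambda\in\mathbb R^K:\boldsymbol\lambda\circ\mathcal H\subseteq\mathcal C\}$. Membership is equivalent to $\boldsymbol\lambda\circ\mathcal C\subseteq\mathcal C$, so $\mathcal M$ is closed under entrywise products and under limits. In particular, intersections of separable sets are separable. The minimal nonempty separable sets are therefore disjoint, and there are exactly $c$ of them. Let $S$ contain one device from each.

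Take $\boldsymbol\lambda\in\mathcal M$ with $\|\boldsymbol\lambda\|_\infty=1$. Its even powers converge to the indicator of $\{k:|\lambda_k|=1\}$. This set is therefore separable, so it contains an anchor. Consequently $\mathcal M$ is disjoint from the compact set
$$
\mathcal B=\Big\{\boldsymbol\lambda\in\mathbb R^K:\|\boldsymbol\lambda\|_\infty=1,\ \sum_{k\in S}\lambda_k^2\le\frac1{1+\nu}\Big\}.
$$
Hence the open sets $\{\boldsymbol\lambda:\boldsymbol\lambda\circ\mathbf g\notin\mathcal C\}$, for $\mathbf g\in\mathcal H$, cover $\mathcal B$. Take a finite subcover, and add further vectors of $\mathcal H$ until every device has a nonzero gain. This gives $\mathbf g_1,\dots,\mathbf g_B\in\mathcal H$ and $q_0>0$ such that
$$
\sum_b\mathrm{dist}^2(\boldsymbol\lambda\circ\mathbf g_b,\mathcal C)\ge q_0\qquad\text{for all }\boldsymbol\lambda\in\mathcal B .
$$

Set $\tau^2=\sigma^2/q_0$. To check (5), we may assume $\|\boldsymbol\lambda\|_\infty=1$ by homogeneity. If $\boldsymbol\lambda\notin\mathcal B$, the anchor term suffices. If $\boldsymbol\lambda\in\mathcal B$, then $Q\ge q_0$, because every $\mathbf u_b$ lies in $\mathcal C$. Lemma 2 with $T=1$ gives an $\omega$-private protocol with risk at most $(1+2\nu)cR_{\rm G}$. Let $\nu\to0$.

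### B. Converse

The following reduction also serves Theorems 2 and 3, and it allows the steering set to vary with time. Fix a private protocol and disjoint nonempty sets $A_1,\dots,A_c$. Choose $k_j\in A_j$. Draw the datasets of these $c$ devices independently from a finitely supported prior $\pi$, and set all other records to zero.

*The split transcript.* In each channel use, write the receiver noise as $w=\sum_{j=1}^cw_j$. Given the past, the $w_j$ are independent Gaussians with positive variances that sum to $N_0$. The variances may depend on the prescribed $\mathbf h$, and they equal $N_0/c$ unless stated otherwise. Put
$$
y_j=\sum_{k\in A_j}h_kx_k+w_j .
$$
Let $\mathcal T$ consist of all the $y_j$, the coins of the server, and the coins of the devices outside $\bigcup_jA_j$. The view of the honest server is a function of $\mathcal T$.

Let $\Omega_j$ denote the data and coins of the devices in $A_j$. The gains and broadcasts are functions of the earlier part of $\mathcal T$. The likelihood of $\mathcal T$ is therefore a product of Gaussian densities, each of which involves only one $\Omega_j$. Hence the $\Omega_j$ remain independent given $\mathcal T$, and their posterior variances add:
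$$
\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2\ge\sum_{j=1}^c\mathbb E\big\|\mathbf s_{k_j}-\mathbb E[\mathbf s_{k_j}|\mathcal T]\big\|^2 . \tag{8}
$$

*The attack on $A_j$.* A steering server internally runs the honest server and all devices outside $A_j$, drawing their data and coins itself. It broadcasts the messages of the internal server. The physical devices outside $A_j$ hold zero data.

When the internal server requests $\mathbf h$, the attacker applies some $\mathbf h'\in\mathcal H$ and multiplies its observation by a scalar $z$. It then adds $w_j$ and uses the result as $y_j$. The discrepancy is
$$
\varepsilon=(z\mathbf h'-\mathbf 1_{A_j}\circ\mathbf h)^T\mathbf x, \tag{9}
$$
where $\mathbf x$ holds the physical symbols. Call the same experiment with (9) replaced by zero the *ideal attack*. It reproduces the joint law of $\mathcal T$ and the dataset of device $k_j$ exactly.

Suppose that, for every $j$, the actual and ideal joint laws are within total variation distance $\varrho$. Apply the posterior-mean map in (8) to the attacker's transcript. This gives an $\omega$-GDP estimator of $\mathbf s_{k_j}$, whose squared error never exceeds $4D^2\gamma^2$. Therefore
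$$
\text{risk}\ \ge\ c\,(R_\pi-4D^2\gamma^2\varrho). \tag{10}
$$

*Separable sets.* Let the $A_j$ be separable, and let $\vartheta>0$. The attacker can ensure $\|z\mathbf h'-\mathbf 1_{A_j}\circ\mathbf h\|\le\vartheta$, choosing $(z,\mathbf h')$ from a countable dense set. Coupling the two experiments one channel use at a time bounds their distance by
$$
\mathbb E\sum_t\min\big\{1,\ \vartheta\sqrt{c/N_0}\,\|\mathbf x_t\|\big\},
$$
where the expectation is under the ideal attack. This tends to zero with $\vartheta$ by dominated convergence. Taking the supremum over $\pi$ in (10) proves (2). ∎

### C. Proof of Corollary 1

In case (c) with $N\ge K$, almost every $\mathbf H$ gives $\mathcal C=\mathbb C^K$, so $c=K$.

In all other cases, $\mathcal U=\mathbb C\mathcal V$ is a closed cone, and $\mathcal U\setminus\{\mathbf 0\}$ is a finite union of manifolds of real dimension less than $2K$. The dimensions are $N+2$, $2$ and $2N$, respectively. Suppose that each $\mathbf u$ in such a manifold imposes one nontrivial complex linear condition, depending smoothly on $\mathbf u$, on each row of $\mathbf H$. The pairs $(\mathbf u,\mathbf H)$ that satisfy these conditions form a manifold of dimension less than that of the space of matrices. Its projection to that space is a null set.

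Apply this first to $\mathbf H\mathbf u=\mathbf 0$. Almost every $\mathbf H$ has no zero on $\mathcal U\setminus\{\mathbf 0\}$, so $\mathbf H\mathcal U$ is closed and equals $\mathcal C$.

Next fix a nonzero $\mathbf v_0\in\mathcal V$. Almost surely $\mathbf H\mathbf v_0$ has no zero entry. If a proper nonempty set $A$ is separable, then $\mathbf H\mathbf u=\mathbf 1_A\circ\mathbf H\mathbf v_0$ for some $\mathbf u\in\mathcal U\setminus\{\mathbf 0,\mathbf v_0\}$. The rows in $A$ then annihilate $\mathbf u-\mathbf v_0$, and the other rows annihilate $\mathbf u$. This is again a null event. ∎

### D. Proof of Corollary 2

The scheme of Part A gives unbiased estimates of $\nabla F$ with second moment at most
$$
G^2=\gamma^2+(1+2\nu)\,cTR_{\rm G}/(KD)^2 .
$$
By [25], projected stochastic gradient descent with step $2/(\mu(t+1))$, and with iterate $t$ weighted in proportion to $t$, has expected gap at most $2G^2/(\mu(T+1))$. This gives the upper bound.

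For the lower bound, give a record $\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le\gamma$ the loss $\frac\mu2\|\boldsymbol\theta-\boldsymbol\xi/(2\mu)\|^2$. Let $\mathcal W$ be the centered ball of radius $\gamma/(2\mu)$. Assumption 1 holds, and the gap equals $\|2\mu KD\hat{\boldsymbol\theta}-\mathbf s\|^2/(8\mu K^2D^2)$. Apply Theorem 1. ∎

## Appendix D: Proof of Theorem 2

We use two standard facts. First, $\|\mathbf H\|\le\sqrt2(\sqrt n+\sqrt K)+t$ with probability at least $1-e^{-t^2}$. Second, for $\vartheta\le1$, the unit ball and the unit sphere of $\mathbb R^m$ have $\vartheta$-nets of size at most $(3/\vartheta)^m$.

### A. Central Regime

Fix nominal configurations $\mathbf v_1,\dots,\mathbf v_B$. Put $\mathbf G_b=\mathrm{diag}(\mathbf h_b)^{-1}\mathbf H_b$, so that $\mathbf G_b\mathbf v_b=\mathbf 1$. After uniform forcing, the vectors available to the server are $\mathbf u_b=z_b\mathbf G_b\mathbf v_b'$, with $z_b\in\mathbb C$ and $\mathbf v'_b\in\mathcal V$.

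Let $\bar\lambda$ be the mean of the entries of $\boldsymbol\lambda$. We seek $\vartheta>0$ such that, for all these $(\mathbf u_b)$ and all $\boldsymbol\lambda\in\mathbb R^K$,
$$
\sum_b\|\mathbf u_b-\boldsymbol\lambda\|^2\ge\vartheta^2\|\boldsymbol\lambda-\bar\lambda\mathbf 1\|^2 . \tag{11}
$$
This inequality gives $|\lambda_k-\lambda_1|^2\le2Q/\vartheta^2$. Since $\lambda_k^2\le(1+\nu)(\lambda_1^2+|\lambda_k-\lambda_1|^2/\nu)$, condition (5) then holds with
$$
S=\{1\},\qquad\tau^2=2\sigma^2/(\nu\vartheta^2). \tag{12}
$$

Let $\mathbf P_b$ be the orthogonal projection onto $\mathbf v_b^\perp$. Let $\mathcal S_b$ be the set of unit vectors of the form $z\mathbf P_b\mathbf v$, with $z\in\mathbb C$ and $\mathbf v\in\mathcal V$.

**Lemma 3.** Let $0<\vartheta\le1/2$ and $\Gamma\ge1$. Suppose that each $\mathcal S_b$ contains a $\vartheta$-net of size at most $M$. Consider the event that (11) fails while $\|\mathbf G_b\|\le\Gamma$ and $\|\mathbf h_b\|\le\Gamma K$ for all $b$. With an absolute constant $C$, its probability is at most
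$$
M^B(C\Gamma)^{7BK}\,\vartheta^{(2B-1)K-3B}. \tag{13}
$$

*Proof:* Suppose that the event occurs. Scale a violation of (11) so that $\mathbf p=\boldsymbol\lambda-\bar\lambda\mathbf 1$ is a real unit vector. Decompose $\mathbf v_b'$ along $\mathbf v_b$ and its orthogonal complement. For every $b$ we obtain
$$
\|t_b\mathbf G_b\mathbf f_b+\zeta_b\mathbf 1-\mathbf p\|<\vartheta
$$
with $t_b\ge0$, $\mathbf f_b\in\mathcal S_b$ and $\zeta_b\in\mathbb C$. Since $\mathbf p\perp\mathbf 1$, we have $t_b\Gamma\ge1/2$. Dividing by $t_b$ gives
$$
\|\mathbf G_b\mathbf f_b-a_b\mathbf p-a_b'\mathbf 1/\sqrt K\|\le2\Gamma\vartheta ,
$$
where $a_b\in\mathbb R$ and $a_b'\in\mathbb C$ have modulus at most $2\Gamma$.

Replace $\mathbf f_b,\mathbf p,a_b,a_b'$ by points of $\vartheta$-nets. The right side grows to at most $7\Gamma\vartheta$. There are at most $M^B(3/\vartheta)^K(C\Gamma/\vartheta)^{3B}$ choices of net points.

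Fix one choice, and condition on $\mathbf h_b$ with $\|\mathbf h_b\|\le\Gamma K$. Since $\mathbf f_b\perp\mathbf v_b$, the vector $\mathbf H_b\mathbf f_b$ is still $\mathcal{CN}(\mathbf 0,\mathbf I)$. The density of $\mathbf G_b\mathbf f_b$ is thus at most
$$
\pi^{-K}\prod_k|h_{k,b}|^2\le(\Gamma^2K/\pi)^K .
$$
A ball of radius $r$ in $\mathbb C^K$ has volume at most $(\pi er^2/K)^K$. Each block therefore contributes a probability of at most $(49e\Gamma^4\vartheta^2)^K$. The blocks are independent, and a union bound gives (13). ∎

**Lemma 4.** For $\mathcal V=\mathbb T^n$, one can take $M=\sqrt n\,(C/\vartheta)^{n+2}$.

*Proof:* By symmetry, let $\mathbf v_b=\mathbf 1$. Take $\mathbf v\in\mathbb T^n$ with $r=\|\mathbf P_b\mathbf v\|>0$. Rotate it so that its entries have mean $m\in[0,1)$. Then
$$
\|\mathbf v-\mathbf 1\|^2=2n(1-m)\le2n(1-m^2)=2r^2 .
$$
Hence $\mathbf v=e^{\mathrm ir\boldsymbol\psi}$ entrywise, for a real vector $\boldsymbol\psi$ with $\|\boldsymbol\psi\|\le\pi/\sqrt2<3$. Every point of $\mathcal S_b$ thus has the form
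$$
z\,\mathbf P_b\frac{e^{\mathrm ir\boldsymbol\psi}-\mathbf 1}{r}=z\,\mathbf P_b\int_0^1\mathrm i\boldsymbol\psi\circ e^{\mathrm irt\boldsymbol\psi}\,dt,
$$
with $|z|=1$, $0<r\le\sqrt n$ and $\|\boldsymbol\psi\|\le3$. This map is Lipschitz in $\boldsymbol\psi$, $z$ and $r$, with constants $1$, $3$ and $9/2$. Take nets of mesh $\vartheta/C$ in these parameters. Then move the resulting centers into $\mathcal S_b$, which at most doubles the covering radius. ∎

*Usable blocks.* Let $Z$ count the vectors $\mathbf v\in\{\pm1\}^n$ with $\min_k|(\mathbf H\mathbf v)_k|^2\ge\alpha n$. Each row passes this test with probability $p=e^{-\alpha}$. The indicator of passing is an even function of a Gaussian vector, so its Hermite expansion has no linear term. For two configurations with overlap $q=\mathbf v^T\mathbf v'/n$, a row therefore passes both tests with probability at most $p^2+q^2p(1-p)$.

For independent uniform sign vectors, $\mathbb Ee^{tnq^2}\le(1-2t)^{-1/2}$ when $0\le t<1/2$. Hence
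$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E\,e^{K(e^\alpha-1)q^2}\le\big(1-2K(e^\alpha-1)/n\big)^{-1/2}.
$$
For small $\alpha=\alpha(\beta,\nu)$, this gives $\Pr(Z>0)\ge1-\nu$.

*Privacy.* Except with probability $Je^{-K}$, all blocks satisfy $\|\mathbf H_b\|\le C\sqrt K$. Every configuration that witnesses usability then meets the two norm conditions of Lemma 3 with a constant $\Gamma$.

Apply Lemmas 3 and 4 to a given set of $B$ blocks, and sum over all $2^{nB}$ choices of binary nominal configurations. The failure probability is at most
$$
C^K\vartheta^{(2B-1)K-Bn-5B},
$$
where $C$ does not depend on $\vartheta$. Since $B\beta<2B-1$, a small constant $\vartheta$ makes this at most $e^{-K}$. Sum over the at most $J^B$ sets of blocks. Then (11), (12) and Lemma 2 give privacy, and (4) gives the variance.

*Energy.* The expected energy per device and block is at most $\eta(D^2\gamma^2+L\sigma^2+2L\tau^2)/(\alpha n)$. Substituting $\eta$, $\sigma$ and $\tau$ gives (6). ∎

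### B. Local Regime

**Lemma 5.** Let $\beta>2$. There are $\kappa,\kappa_1>0$ such that, for large $K$ and with probability at least $1-e^{-\kappa K}$, the set $\mathbf H\mathbb T^n$ contains the centered ball of radius $\kappa_1n$ in $\mathbb C^K$.

*Proof:* We first find a well-conditioned approximate zero with non-negligible probability, and then apply concentration. Call a pair $(\mathbf H,\mathbf v)$ with $\mathbf v\in\mathbb T^n$ *good* if $\|\mathbf H\mathbf v\|\le\sqrt n$, $\|\mathbf H\|\le4\sqrt n$, and
$$
\big\|\mathrm{Im}\big(\mathbf y^H\mathbf H\,\mathrm{diag}(\mathbf v)\big)\big\|_1\ge\kappa_0n\|\mathbf y\|\qquad\text{for all }\mathbf y\in\mathbb C^K . \tag{14}
$$
The constant $\kappa_0\in(0,1)$ is chosen below.

*Step 1: Conditioning on one configuration.* Fix $\mathbf v$, and condition on $\mathbf H\mathbf v=\mathbf b$ with $\|\mathbf b\|\le\sqrt n$. Then $\mathbf H\,\mathrm{diag}(\mathbf v)$ has the law of $\mathbf G+(\mathbf b-\mathbf G\mathbf 1)\mathbf 1^T/n$, where $\mathbf G$ has i.i.d. $\mathcal{CN}(0,1)$ entries. With probability tending to one, $\|\mathbf G\|\le3\sqrt n$, and then $\|\mathbf H\|\le4\sqrt n$.

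We check (14) by a volume argument of Kashin type [26]. If it fails, then
$$
\|\mathrm{Im}(\mathbf y^H\mathbf G)+t\mathbf 1^T\|_1<\kappa_0n
$$
for some unit vector $\mathbf y$ and some real $t$, and necessarily $|t|\le4$. Passing to $\kappa_0$-nets raises the right side to $5\kappa_0n$. For a fixed net point, the vector on the left has density at most one. The $\ell_1$ ball of radius $5\kappa_0n$ has volume at most $(10e\kappa_0)^n$. The union bound is
$$
(3/\kappa_0)^{2K}(9/\kappa_0)(10e\kappa_0)^n .
$$
Since $n\ge\beta K$ and $\beta>2$, this tends to zero for small $\kappa_0$. The pair is thus good with conditional probability at least $1/2$.

*Step 2: A second moment.* Let $Z$ be the normalized Haar measure of the set of good $\mathbf v$. Let $V$ be the volume of the unit ball of $\mathbb C^K$. Bounding the Gaussian densities gives
$$
\mathbb EZ\ge\frac{V}{2e\pi^K},\qquad\mathbb EZ^2\le\frac{V^2}{\pi^{2K}}\,\mathbb E(1-|q|^2)^{-K},
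$$
where $q$ is the mean of $n$ independent uniform points of $\mathbb T$.

Let $I_0(a)=\mathbb Ee^{a\cos\phi}$ for uniform $\phi$, and put $U=I_0'/I_0$. Bessel's equation gives $U'=1-U/a-U^2$. This derivative is a variance, so it is nonnegative, and hence $a\ge U/(1-U^2)$. Thus $U$ is bounded above by the inverse of the function $x\mapsto x/(1-x^2)$. Integrating this bound gives
$$
I_0(a)\le e^{ax}\sqrt{1-x^2}\qquad\text{for }a=x/(1-x^2),\ 0<x<1 .
$$
Also $I_0(y)\ge\kappa e^y/\sqrt{1+y}$ for $y\ge0$, as one sees by restricting to $|\phi|\le(1+y)^{-1/2}$. Rotation invariance gives $\mathbb EI_0(an|q|)=I_0(a)^n$. By Markov's inequality,
$$
\Pr(|q|\ge x)\le\frac{I_0(a)^n}{I_0(anx)}\le C\sqrt n\,(1-x^2)^{N/2}.
$$
Integrating this tail yields
$$
\mathbb E(1-|q|^2)^{-K}\le1+\frac{C\sqrt n\,K}{N/2-K}=O(\sqrt n).
$$
The compact set $\mathcal G$ of matrices that admit a good $\mathbf v$ therefore has probability at least $\kappa/\sqrt n$.

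*Step 3: Concentration.* Put $a=\kappa_0/8$ and $\kappa_2=\kappa_0a/8$. For the Frobenius distance, Gaussian concentration [27] gives
$$
\Pr(\mathcal G)\,\Pr\big(\mathrm{dist}(\mathbf H,\mathcal G)>t\big)\le e^{-t^2/2}.
$$
With probability at least $1-e^{-\kappa K}$, there is thus a good pair $(\mathbf H_0,\mathbf v)$ with $\|\mathbf H-\mathbf H_0\|\le\kappa_2\sqrt n$.

*Step 4: An exact solution.* For real $\boldsymbol\phi$, let $\Lambda\boldsymbol\phi=\mathbf H_0(\mathrm i\mathbf v\circ\boldsymbol\phi)$. By (14), the support function of $\Lambda([-a,a]^n)$ is at least $\kappa_0an$ in every unit direction. This convex set therefore contains the centered ball of that radius.

On the cube $[-a,a]^n$, write $\mathbf H(\mathbf v\circ e^{\mathrm i\boldsymbol\phi})=\Lambda\boldsymbol\phi+\mathbf r(\boldsymbol\phi)$. For large $n$,
$$
\|\mathbf r(\boldsymbol\phi)\|\le\sqrt n+2a^2n+\kappa_2n\le\kappa_0an/2 .
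$$
Let $\|\mathbf p\|\le\kappa_0an/2$. The correspondence
$$
\boldsymbol\phi\mapsto\{\boldsymbol\phi'\in[-a,a]^n:\Lambda\boldsymbol\phi'=\mathbf p-\mathbf r(\boldsymbol\phi)\}
$$
has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, at which $\mathbf H(\mathbf v\circ e^{\mathrm i\boldsymbol\phi})=\mathbf p$. ∎

Suppose now that every block satisfies the conclusion of Lemma 5 and $\|\mathbf H_b\|\le3\sqrt n$. Take a set $\mathcal I\subseteq[K]$, and apply Appendix C-B to its singletons.

To attack device $k$, the server applies the gain vector $\kappa_1n\,\mathbf e_k$ and multiplies its observation by $h_k/(\kappa_1n)$. The discrepancy (9) vanishes. If its own noise power is $N_0'$, the result contains noise of power $N_0'|h_k|^2/(\kappa_1n)^2$. Suppose that every prescribed $\mathbf h$ satisfies
$$
N_0'\sum_{k\in\mathcal I}|h_k|^2<N_0\,\kappa_1^2n^2 . \tag{15}
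$$
We can then choose the variances in the split transcript to exceed these powers, and the attacker adds the remainder. Thus $\varrho=0$, and (10) shows that the risk is at least $|\mathcal I|R_{\rm cen}$.

Since $\|\mathbf h\|\le3n$, condition (15) holds with $\mathcal I=[K]$ whenever $N_0'\le\kappa_1^2N_0/10$. If $N_0'=N_0$ and $|h_k|^2\le AN$, it holds whenever $|\mathcal I|\le\kappa_1^2K/A$. This proves part (b). ∎

## Appendix E: Proof of Theorem 3

With probability tending to one, every block satisfies $\|\mathbf H_b\|\le3\sqrt n$ and $\min_k|(\mathbf H_b\mathbf 1)_k|^2\ge n/K^2$. We work on this event.

*Part (a).* Apply Lemma 3 with $B=J$, $\Gamma=3n$, $M=C2^n/\vartheta$ and
$$
\vartheta^2=2^{-\left(\frac{2J}{2J-1}+\frac\nu2\right)n/K}.
$$
The base-two logarithm of (13) equals
$$
-\nu(2J-1)n/4+O(n/K+K\ln n),
$$
which tends to $-\infty$. So (11) holds with probability tending to one. Equation (12) and Lemma 2 with $T=1$ give privacy and the stated risk. The energy is $O(K^2/\vartheta^2)$, and $\ln K=o(n/K)$. This proves (a).

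*Part (b).* We first isolate one device approximately. The argument is the usual second-moment method for random discrepancy (cf. [20]). Fix a block and a device $k$. Put $m=K-1$ and $t=2^{-n/K}$. Let $Z$ count the sign vectors $\mathbf v$ with $|(\mathbf H\mathbf v)_j|^2\le nt$ for all $j\ne k$.

Each $\mathbf v$ succeeds with probability $(1-e^{-t})^m=(1-o(1))t^m$. Hence $\mathbb EZ=(1-o(1))2^{n/K}\to\infty$. Two vectors with overlap $|q|<1$ both succeed with probability at most $t^{2m}(1-q^2)^{-m}$.

For $|q|\le1/2$, we use $(1-q^2)^{-m}\le e^{2mq^2}$. For $1/2<|q|<1$, we use $1-q^2\ge1/n$ and Hoeffding's inequality. Together with the pairs for which $|q|=1$, these give
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+o(1))\Big[(1-4m/n)^{-1/2}+2n^me^{-n/8}\Big]+\frac2{\mathbb EZ}\longrightarrow1 .
$$
So a suitable $\mathbf v$ exists with probability $1-o(1)$.

Select it using only the rows $j\ne k$. Then $(\mathbf H\mathbf v)_k\sim\mathcal{CN}(0,n)$, which has modulus at least one with probability $1-o(1)$. Since $J$ is fixed, Markov's inequality shows that, with probability tending to one, $c=(1-o(1))K$ devices have such a configuration in every block.

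Apply Appendix C-B to these $c$ singletons. The attacker uses the selected configuration and scales its observation so that the gain of the victim equals the prescribed $h_k$. The scalar satisfies $|z|\le3n$, so (9) obeys
$$
|\varepsilon|^2\le9n^3Kt\sum_{j\ne k}|x_j|^2 .
$$
In the ideal attack, the physical devices $j\ne k$ do not influence the broadcasts. Each of them therefore spends expected energy at most $\mathcal E$. By the chain rule, the KL divergence of the ideal attack from the actual attack is at most
$$
\frac K{N_0}\,\mathbb E\sum|\varepsilon|^2\le\frac{9n^3K^3\,2^{-n/K}\,\mathcal E}{N_0},
$$
where the sum runs over all channel uses and the expectation is under the ideal attack. For $\mathcal E\le2^{(1-\nu)N/K}$, this tends to zero uniformly over protocols and priors. Pinsker's inequality gives $\varrho=o(1)$, and (10) proves (b). ∎
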